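\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\dist}{dist}
\newcommand{\one}{\bm{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{A Sharp Trade-off among Mini-Batch Size, Stragglers and Rounds for Linear Gradient Coding with One Accumulator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In coded edge learning, an agent spreads a mini-batch over $K$ edge nodes, any $S$ of which may fail to respond. Gradient coding recovers the mini-batch gradient exactly, but divides the affordable batch size by $S+1$. We determine how this overhead falls when the same computing budget is spent in $R$ adaptive rounds, with a new worst-case set of $S\le K/2$ stragglers in every round. In our model, each node returns one weighted sum of sample gradients per round, and the agent carries one linear accumulator from round to round. For large batches, the optimal overhead is within absolute constant factors of $1+S(4/K)^{1-2^{1-R}}$. For fixed $R$ and $K^{1-2^{1-R}}\ll S\ll K$, this expression is asymptotically exact, so that a second round replaces $S+1$ by $2S/\sqrt K$. When a fixed fraction of the nodes straggle, any fixed overhead above the floor $K/(K-S)$ takes $\log_2\log_2K+O(1)$ rounds, and $K^{0.99}$ accumulators do not change this count. These lower bounds allow arbitrary real weights and arbitrarily fine data partitions. For unlimited memory and reply length, we prove a lower bound of the same order when each round uses $O(K)$ partitions.
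\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{earning} at the network edge relies on computing nodes that are numerous but unreliable. A typical task asks $N$ agents, each with its own dataset $\mathcal D_i$, to solve
\begin{equation}\label{eq:problem}
\min_x\ \sum_{i=1}^N f_i(x;\mathcal D_i)
\end{equation}
by exchanging messages with their neighbors. Chen, Ye, Xiao, Skoglund and Poor \cite{chen} proposed a coded stochastic incremental alternating direction method of multipliers (csI-ADMM) for this task. A token visits the agents in cyclic order. Its holder obtains a mini-batch gradient from $K$ attached edge computing nodes (ECNs), any $S$ of which may straggle. As observed in \cite[Sec.~IV-C]{chen}, this tolerance is paid for in batch size. If the ECNs can together evaluate $M$ sample gradients per visit, the batch shrinks to
\begin{equation}\label{eq:old}
\overline M=\frac{M}{S+1},
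\end{equation}
and the gradient variance grows by the factor $S+1$. We ask how far \eqref{eq:old} can be improved while the gradient remains exact.

With a single round of replies, \eqref{eq:old} is optimal by the result of Tandon \emph{et al.} \cite{tandon}. Approximate gradient codes lower the replication by accepting an error \cite{raviv,wang,glasgow}, and pipelined codes lower the load by using stale gradients \cite{su}. Sarmasarkar \emph{et al.} \cite{partial} recover the exact sum over a prescribed fraction of the data. They find the optimal load for unrestricted replies, while their lower bounds for one reply per worker assume $K$ data partitions.

Interaction has been used to adapt the amount of communication \cite{cao}, to collect the partial work of slow nodes \cite{rmg}, and to identify Byzantine workers \cite{hofmeister}. The closest work is the sequential gradient coding of Krishnan \emph{et al.} \cite{krishnan}, which combines coding with the repetition of unfinished tasks. Its savings concern straggler patterns that are restricted over time, such as bursts of bounded length. For $S$ arbitrary stragglers in every round, the overhead stated there is still $S+1$. Reassigning unfinished work without coding is a classical topic in fault-tolerant computing \cite{ks,dhw}. We know of no published determination of the trade-off between rounds and load for exact gradient coding with one reply per node per round.

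We call $\Gamma=M/\overline M$ the \emph{overhead}, and for $R$ rounds we define
\begin{equation}\label{eq:law}
\Lambda_R=S\,(4/K)^{1-\alpha},\qquad \alpha=2^{1-R}.
\end{equation}
Our results concern linear schemes in which every coordinate of a sample gradient receives the same weight, as in \cite{chen,tandon}. For $1\le S\le K/2$, they are as follows.
\begin{itemize}
\item We construct an $R$-round scheme with overhead $O(1+\Lambda_R)$ for every batch of at least $K^4$ samples. Each ECN returns one vector per round, the agent keeps one accumulator, and no data move after the initial allocation.

\item We prove a matching lower bound for schemes with one reply per ECN per round and one accumulator. For fixed $R$, the optimal overhead tends to $1$ if $S\ll K^{1-\alpha}$. It equals $(1+o(1))\Lambda_R$ if $K^{1-\alpha}\ll S\ll K$.

\item For a fixed fraction of stragglers, $\log_2\log_2K+O(1)$ rounds bring $\overline M$ within any fixed relative distance of $M(1-S/K)$. With one reply per ECN per round, that many rounds are needed even for $\overline M=\Omega(M)$, and even if the agent keeps $K^{1-\zeta}$ vectors for a fixed $\zeta>0$.

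\item With unlimited memory and reply length, the order $1+\Lambda_R$ remains optimal among schemes that use $O(K)$ partitions per round.
\end{itemize}

Several ideas come from earlier work. Expanders were brought to gradient coding in \cite{raviv}, and cascades of sparse graphs underlie the codes of \cite{spielman,luby}. Our lower bound adapts the random contraction argument of Karger and Stein \cite{karger}, which Khanna \emph{et al.} \cite{khanna} extended to linear codes. A squaring recursion like ours gives Valiant's $\log\log n$ bound for finding a maximum in parallel \cite{valiant}.

Section~\ref{sec:model} defines the model, and Section~\ref{sec:algorithm} describes the scheme. Section~\ref{sec:analysis} states the bounds and their consequences. Section~\ref{sec:numerical} compares them with plain reassignment, and Section~\ref{sec:conclusion} concludes. The two main proofs are in the appendices.

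\subsection*{Notation}
We write $[n]=\{1,\dots,n\}$ and $p=S/K$, and $\one$ is the all-ones vector. For a vector $v$, $\wt(v)$ is the \emph{fraction} of its entries that are nonzero. For a subspace $\cM\subseteq\mathbb R^n$, we set
\[
\dist(\cM)=\min_{m\in\cM}\wt(\one-m).
\]
Asymptotic statements refer to $K\to\infty$, and $u\ll v$ means $u=o(v)$.

\section{System Model and Problem Formulation}\label{sec:model}
Consider one activation of one agent, with $1\le S<K$. The batch has $n=\overline M$ samples, whose gradients at the current iterate are $g_1,\dots,g_n$. We identify a weighted sum $\sum_l v_lg_l$ with its coefficient vector $v\in\mathbb R^n$. The agent has $W\ge1$ accumulators, each of which holds one gradient-sized vector and starts at zero. Round $t\in[R]$ has three steps.
\begin{enumerate}
\item The agent assigns to each ECN $j$ a set $A_{t,j}\subseteq[n]$, together with $\nu$ coefficient vectors supported on $A_{t,j}$. The corresponding weighted sums form the reply of ECN $j$.
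\item A set $F_t$ of ECNs fails to reply, and the agent learns $F_t$.
\item The agent updates its accumulators from their old contents and the replies of the ECNs outside $F_t$.
\end{enumerate}

\begin{assumption}[Worst-case stragglers]\label{as:stragglers}
Each $F_t$ is an arbitrary set of at most $S$ ECNs. It may depend on all assignments up to and including those of round $t$.
\end{assumption}

\begin{assumption}[Linear processing]\label{as:linear}
The updates in step 3 are linear combinations with real scalar weights. All assignments and weights may depend on the straggler sets observed so far, but not on the values of the gradients.
\end{assumption}

Both assumptions hold throughout. The main case is $\nu=W=1$. An ECN then differentiates one weighted loss per round. The agent, once it knows $F_t$, reads the finished ECNs one at a time and adds their weighted replies to a running sum.

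Let $\cM_t$ be the span of the coefficient vectors of the accumulators after round $t$. Thus $\cM_0=\{0\}$ and $\dim\cM_t\le W$. A scheme is \emph{exact} if $\one\in\cM_R$ for every history $\bm F=(F_1,\dots,F_R)$. A round lasts as long as its largest assignment, so the budget and the overhead are
\begin{equation}\label{eq:budget}
M=\max_{\bm F}\ K\sum_{t=1}^R\max_j|A_{t,j}|,\qquad \Gamma=\frac Mn .
\end{equation}
All rounds together therefore take the computing time of $M/K$ sample gradients, as the single round of \cite{chen} does. Our goal is to determine
\[
\Gamma^*_{R,W}=\inf\{\Gamma:\ \text{exact schemes with $\nu=1$, any $n$}\}.
\]
For one round, $\Gamma^*_{1,W}=S+1$ \cite{tandon}.

The \emph{holders} of sample $l$ in round $t$ are the ECNs $j$ with $l\in A_{t,j}$. A scheme \emph{uses $Q$ partitions} if at most $Q$ distinct holder sets, counting the empty one, occur in each round. Let $r_t$ be the average number of holders of a sample in round $t$. Every exact scheme satisfies
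\begin{equation}\label{eq:basic}
\sum_{t=1}^R r_t\le\Gamma,\qquad \Gamma\ge\frac1{1-p}.
\end{equation}
The first inequality follows from \eqref{eq:budget}. For the second, let the same $S$ ECNs straggle in every round. The other $K-S$ must then process all $n$ samples.

\section{Proposed Multi-Round Coding Scheme}\label{sec:algorithm}
In csI-ADMM, the active agent uses the vector $\mathcal G=\frac1n\sum_lg_l$ to update its primal variable, its dual variable and the token. Stragglers affect only the computation of $\mathcal G$. We replace that computation and leave the three updates unchanged.

\subsection{Coding within One Round}
A \emph{$(Q,d,\beta)$-stage} is a real $K\times Q$ matrix $B$, with $Q\le K$, that has two properties:
\begin{itemize}
\item every row and every column has at most $d$ nonzero entries;
\item for every set $F$ of at most $S$ rows, there is a set $Z\subseteq[Q]$ with $|Z|\le\beta Q$ such that the rows outside $F$ span the indicator vector of $[Q]\setminus Z$.
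\end{itemize}
Rows correspond to ECNs and columns to groups of samples. We call $\beta$ the \emph{loss} of the stage.

The identity matrix is a $(K,1,p)$-stage. For every $S<K$, the cyclic repetition code of \cite{tandon} is a $(K,S+1,0)$-stage. Lemma~\ref{lem:stage} in Appendix~\ref{app:upper} supplies intermediate stages, with $Q$ of order $K$ and loss of order $p/d$.

\subsection{Combining the Rounds}
Algorithm~\ref{alg:main} applies a $(Q_t,d_t,\beta_t)$-stage $B_t$ to the samples that are unfinished before round $t$. It groups these samples afresh in every round, by labels fixed in advance. We require $0<\beta_t\le1$ for $t<R$ and $\beta_R=0$. With $\epsilon_t=\beta_1\cdots\beta_t$ and $\epsilon_0=1$, define the \emph{nominal overhead}
\begin{equation}\label{eq:nominal}
\Gamma_0=\sum_{t=1}^R\frac{Kd_t}{Q_t}\,\epsilon_{t-1}.
\end{equation}

\begin{algorithm}[t]
\caption{Multi-round recovery of a mini-batch gradient}\label{alg:main}
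\begin{algorithmic}[1]
\STATE \textbf{Allocation (done once):}
\STATE \textbf{label} each sample $l$ with $q_t(l)\in[Q_t]$ for $t\in[R]$;
\STATE \textbf{store} $l$ at each ECN $j$ with $B_t(j,q_t(l))\ne0$ for some $t$;
\STATE \textbf{At an activation:}
\STATE \textbf{broadcast} the iterate, and set $G=0$ and $U=[n]$;
\FOR{$t=1,\dots,R$}
\STATE each ECN $j$ \textbf{computes} $\sum_{l\in U}B_t(j,q_t(l))\,g_l$, skipping terms with weight zero;
\STATE \textbf{observe} $F_t$, and let $Z_t$ be the set given by the stage;
\STATE \textbf{combine} the replies to add $\sum_{l\in U:\,q_t(l)\notin Z_t}g_l$ to $G$;
\STATE \textbf{broadcast} $Z_t$, and set $U=\{l\in U:q_t(l)\in Z_t\}$;
\ENDFOR
\STATE \textbf{return} $\mathcal G=G/n$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Composition]\label{lem:compose}
Algorithm~\ref{alg:main} is exact, has $\nu=W=1$, and uses $K+1$ partitions. If $0<\eta\le1$ and
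\begin{equation}\label{eq:size}
n\epsilon_{R-1}\ge 3RK^2/\eta^2,
\end{equation}
then the labels can be chosen so that $\Gamma\le(1+\eta)\Gamma_0$.
\end{lemma}
\begin{IEEEproof}
After each round, $G=\sum_{l\notin U}g_l$. Since $Z_R$ is empty, the scheme is exact. In round $t$, the holders of a sample in $U$ depend only on its label, and the other samples have none.

Choose all labels independently and uniformly. Fix $t$, a label $q\in[Q_t]$, and sets $Z_1,\dots,Z_{t-1}$ with $|Z_i|\le\beta_iQ_i$. Count the samples with $q_t(l)=q$ and $q_i(l)\in Z_i$ for all $i<t$. This count is binomial, with mean at most
\[
\mu_t=n\epsilon_{t-1}/Q_t\ge 3RK/\eta^2 .
\]
By the Chernoff bound, it exceeds $(1+\eta)\mu_t$ with probability at most $e^{-RK}$. There are at most $\sum_tK2^{K(t-1)}\le2^{RK}$ such counts, so some labeling keeps all of them within their bounds. Then $|A_{t,j}|\le(1+\eta)d_t\mu_t$ for every history.
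\end{IEEEproof}

The gain from interaction compounds. If a fraction $\epsilon$ of the batch is unfinished, a round of overhead $L$ can afford a replication of order $L/\epsilon$. Its loss is of order $p\epsilon/L$, which leaves an unfinished fraction of order
\begin{equation}\label{eq:square}
p\epsilon^2/L .
\end{equation}
The lower bounds will show that the stragglers can enforce the same recursion.

\section{Algorithm Analyses}\label{sec:analysis}
We first bound the overhead of Algorithm~\ref{alg:main}. We then give the lower bounds and combine the two.

\subsection{Achievability Analysis}
\begin{theorem}[Achievable overhead]\label{thm:upper}
Let $1\le S\le K/2$ and $n\ge K^4$. With suitable stages and labels, Algorithm~\ref{alg:main} achieves the following in at most $R$ rounds.
\begin{enumerate}
\item For every $R$, $\Gamma\le C(1+\Lambda_R)$, where $C$ is an absolute constant.
\item If $R$ is fixed and $K^{1-\alpha}\ll S\ll K$, then $\Gamma\le(1+o(1))\Lambda_R$, and each sample is stored at no more than $(1+o(1))S$ ECNs.
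\item If $R$ is fixed and $S\ll K^{1-\alpha}$, then $\Gamma\le1+o(1)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

\begin{remark}
A fixed placement must store each sample at $S+1$ ECNs or more, since the same $S$ ECNs may straggle throughout. The storage in statement 2 is therefore asymptotically optimal, and asymptotically equal to that of csI-ADMM.
\end{remark}

\subsection{Lower Bound Analysis}
\begin{theorem}[Lower bounds]\label{thm:lower}
Let $1\le S<K$. Under Assumptions~\ref{as:stragglers} and~\ref{as:linear}, every exact $R$-round scheme, with any batch size, satisfies the following.
\begin{enumerate}
\item If $\nu=W=1$ and $R$ is fixed, then uniformly in $S$ and $n$,
\[
\Gamma\ge(1-o(1))\Lambda_R .
\]
\item If $W\le\nu K$, then for an absolute constant $c_0>0$,
\[
\Gamma\ge c_0\,\frac{S}{\nu K}\Big(\frac{\nu K}{W}\Big)^{\alpha}.
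\]
\item If the scheme uses $Q\ge K$ partitions, then for all $\nu$ and $W$,
\[
\Gamma\ge\frac{S}{8\,Q^{1-\alpha}} .
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

Statement 3 follows by counting the samples whose holders all straggle. That count cannot give statements 1 and 2. If every set of $d$ ECNs has its own equal partition, the stragglers hide at most a fraction $p^d$ of the batch \cite{partial}, far less than $p/d$. We use linear dependence instead. The replies span a space of low dimension, so a combination that misses a random set of samples must also give wrong weights to many others. Lemma~\ref{lem:cover} makes this precise with the asymptotically correct constant.

\begin{remark}
Some restriction on replies or partitions is necessary. Suppose that the ECNs in the design just described return every partition separately, as in \cite[Thm.~2]{partial}. A second round with the cyclic code then gives nominal overhead $d+(S+1)p^d$, which can be made $O(\log K)$ for $p\le1/2$. This uses $\nu=\binom{K-1}{d-1}$ vectors per reply.
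\end{remark}

\subsection{The Impact of Straggling Nodes}
Theorems~\ref{thm:upper} and~\ref{thm:lower}, together with $\Gamma\ge1$, give the $R$-round form of \eqref{eq:old}.

\begin{corollary}[Batch-size trade-off]\label{cor:law}
For $1\le S\le K/2$ and every $R$, we have $\Gamma^*_{R,1}=\Theta(1+\Lambda_R)$, with absolute constants. For fixed $R$,
\[
\Gamma^*_{R,1}=(1+o(1))\times
\begin{cases}
1,& S\ll K^{1-\alpha},\\
\Lambda_R,& K^{1-\alpha}\ll S\ll K .
\end{cases}
\]
\end{corollary}

\begin{corollary}[Number of rounds]\label{cor:rounds}
Fix $p_0\in(0,\frac12]$, $\gamma>1/(1-p_0)$ and $\zeta\in(0,1]$. Let $S=\lfloor p_0K\rfloor$ and $1\le W\le K^{1-\zeta}$. The least $R$ with $\Gamma^*_{R,W}\le\gamma$ equals
\[
\log_2\log_2K+O(1),
\]
where the bounded term depends only on $p_0$, $\gamma$ and $\zeta$.
\end{corollary}
\begin{IEEEproof}
Statement 2 of Theorem~\ref{thm:lower} gives $K^{\zeta\alpha}\le\gamma/(c_0p)$. Hence $2^{R-1}=\Omega(\log K)$.

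Conversely, Appendix~\ref{app:upper} provides $R_0=1+\lceil\log_2\log_2K\rceil$ stages with nominal overhead at most $2670$ and $\epsilon_{R_0-1}\ge2/(K\log_2K)$. Precede them by $J$ identity stages. The nominal overhead is then at most $1/(1-p)+2670\,p^J$. For fixed $J$ and $\eta$, condition \eqref{eq:size} holds when $n\ge K^4$ and $K$ is large. It remains to take $J$ large and $\eta$ small.
\end{IEEEproof}

An exact scheme reproduces the iterates of the straggler-free method with batch size $M/\Gamma$. Any guarantee for that method therefore carries over with gradient variance $\delta^2\Gamma/M$, where $\delta^2=\mathbb E\|g_l-\mathbb Eg_l\|^2$. The analysis in \cite{chen} assumes only unbiased gradients of bounded variance. If straggling may depend on the data, this weaker demand saves nothing.

\begin{corollary}[Unbiased gradients]\label{cor:unbiased}
Consider an $R$-round scheme with $\nu=1$, $W$ accumulators and budget $M$, not necessarily exact, that outputs one of its accumulators. Suppose that the output has mean $\mathbb Eg_1$ whenever the $g_l$ are i.i.d.\ with finite variance and $\bm F$ is any measurable function of the batch. Then its variance is at least $\delta^2\Gamma^*_{R,W}/M$.
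\end{corollary}
\begin{IEEEproof}
Let $w$ and $w'$ be the coefficient vectors of the output under two histories. Let $g=(g_1,\dots,g_n)$ consist of standard normal scalars. Select the first history if $\langle w-w',g\rangle>0$, and the second otherwise. The output has mean $\mathbb E\max\{\langle w-w',g\rangle,0\}$, so $w=w'$. Thus all histories give the same $w$, and unbiasedness implies $\sum_lw_l=1$.

Let $w$ have $n'$ nonzero entries. In every coefficient vector of the scheme, delete the entries with $w_l=0$ and divide each remaining entry $l$ by $w_l$. The result is an exact scheme for $n'$ samples, so $n'\le M/\Gamma^*_{R,W}$. The variance is $\delta^2\sum_lw_l^2\ge\delta^2/n'$.
\end{IEEEproof}

\section{Numerical Comparison}\label{sec:numerical}
A natural baseline reassigns the unfinished samples without coding for $R-1$ rounds and then applies the cyclic code. By \eqref{eq:nominal}, its nominal overhead is
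\[
\sum_{t=0}^{R-2}p^t+(S+1)p^{R-1}.
\]
For fixed $p$, it needs $\Theta(\log K)$ rounds to reach bounded overhead, exponentially more than in Corollary~\ref{cor:rounds}. Table~\ref{tab:compare} compares it with the optimum for $S=\lfloor K^{0.9}\rfloor$. The entries are leading terms of the proved formulas, not simulation results.

\begin{table}[t]
\caption{Asymptotic Overhead for $S=\lfloor K^{0.9}\rfloor$}\label{tab:compare}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|}
\hline
rounds $R$ & plain reassignment & optimum $\Gamma^*_{R,1}$\\ \hline
1 (csI-ADMM) & $K^{0.9}$ & $K^{0.9}$\\ \hline
2 & $K^{0.8}$ & $2K^{0.4}$\\ \hline
3 & $K^{0.7}$ & $2^{3/2}K^{0.15}$\\ \hline
4 & $K^{0.6}$ & $2^{7/4}K^{0.025}$\\ \hline
5 & $K^{0.5}$ & $1$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}
For $S\le K/2$ and large batches, the best linear scheme with one reply per ECN per round and one accumulator supports a batch of order $M/(1+\Lambda_R)$. We have also found the leading constant for fixed $R$ and $K^{1-\alpha}\ll S\ll K$.

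The construction assumes exact arithmetic, and we have not bounded the condition numbers of its decoders. The lower bounds leave two cases unsettled. One is an agent that retains $K^{1-o(1)}$ vectors and also uses many more than $K$ partitions. The other consists of finely partitioned codes that are nonlinear or that mix the coordinates of a gradient.

\appendices
\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
We first construct the stages.

\begin{lemma}\label{lem:stage}
Let $1\le S\le K/2$.
\begin{enumerate}
\item[(a)] If $K\ge15$ and $d\ge26$, a $(\lfloor K/4\rfloor,\,d,\,120p/d)$-stage exists.
\item[(b)] Fix $\eta\in(0,1)$, and let $p\to0$ and $d\to\infty$. For large $K$, there is a stage with parameters
\[
\Big(\lceil(1-\eta)K\rceil,\ d,\ \frac{p}{(1-\eta)^2d}\Big).
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
\emph{The graph.} Join $K$ columns to $K$ rows by $d$ independent uniform perfect matchings. Let $\partial Z$ be the set of rows adjacent to a set $Z$ of columns. For $|Z|=s\ge1$, put $u=S+s$. We claim that, with positive probability, every nonempty $Z$ with $|\partial Z|\le u<K$ satisfies
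\begin{equation}\label{eq:expand}
(d-1)s<u\Big(1+\frac{3}{\ln(K/u)}\Big).
\end{equation}
Fix an $s$ with $u<K$ for which \eqref{eq:expand} fails. Since $(u/s)^s\le e^S$, we have $\binom Ks\le(eK/s)^s\le e^u(K/u)^s$. The probability that some $s$ columns have all their neighbors among some $u$ rows is therefore at most
\[
\binom Ks\binom Ku\Big(\frac uK\Big)^{ds}
\le e^{2u}\Big(\frac uK\Big)^{(d-1)s-u}\le e^{-u}.
\]
The claim follows from $\sum_{u\ge2}e^{-u}<1$.

\emph{The decoder.} Fix such a graph and keep any $Q<K-S$ columns. Put algebraically independent real numbers on the edges and zeros elsewhere. Every square submatrix whose support contains a perfect matching is then nonsingular.

Given $F$, let $Z\subseteq[Q]$ be a largest set with $|\partial Z\setminus F|\le|Z|$; the empty set satisfies this inequality. By maximality, every nonempty $Z'\subseteq[Q]\setminus Z$ has more than $|Z'|$ neighbors outside $F\cup\partial Z$. Hall's theorem matches $[Q]\setminus Z$ to rows outside $F\cup\partial Z$. These rows vanish on $Z$ and form a nonsingular matrix on $[Q]\setminus Z$. Hence they span the indicator of $[Q]\setminus Z$. Moreover, $|\partial Z|\le S+|Z|<K$, so $Z$ is empty or satisfies \eqref{eq:expand}.

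\emph{The loss.} In case (a), $u\le3K/4$, and \eqref{eq:expand} gives $(d-1)s<12(S+s)$. Thus $s\le24S/d$, while $Q\ge K/5$.

In case (b), $u\le(1-\eta/2)K$ for large $K$, and \eqref{eq:expand} gives $(d-1)s\le(1+6/\eta)(S+s)$. Thus $s=o(S)$, so $u=(1+o(1))S$ and $K/u\to\infty$. A second use of \eqref{eq:expand} gives $s\le(1+o(1))S/d$, which proves (b).
\end{IEEEproof}

We now prove the theorem. Let $K\ge15$ and $a=(K/4)^\alpha\ge1$, so that $\Lambda_R=4pa$. The last stage is always the cyclic code. For $1\le t<R$, we prescribe
\[
\beta_t=\tfrac12\,a^{-2^{t-1}},\qquad\text{so that}\qquad \epsilon_t=2^{-t}a^{1-2^t}.
\]
Direct substitution gives $\epsilon_{R-1}=2^{3-R}a/K$ and
\begin{equation}\label{eq:shares}
\frac{p\,\epsilon_{t-1}}{\beta_t}=2^{-t}\Lambda_R\quad(t<R),\qquad
S\epsilon_{R-1}=2^{1-R}\Lambda_R .
\end{equation}
These $R$ quantities add up to $\Lambda_R$.

\emph{Statement 1.} For $t<R$, use Lemma~\ref{lem:stage}(a) with $d_t=26+\lceil120p/\beta_t\rceil$. Its loss is at most $\beta_t$. By \eqref{eq:nominal} and \eqref{eq:shares},
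\begin{align}
\Gamma_0&\le\sum_{t<R}5\Big(27+\frac{120p}{\beta_t}\Big)\epsilon_{t-1}+2S\epsilon_{R-1}\notag\\
&\le270+600\Lambda_R .\label{eq:crude}
\end{align}
Let $R_0=1+\lceil\log_2\log_2K\rceil$. For $R=R_0$, we have $a\le2$ and $\Lambda_R\le4$, so $\Gamma_0\le2670$. We may therefore assume $R\le R_0$ and leave any further rounds idle. Then $\epsilon_{R-1}\ge2/(K\log_2K)$. Since $n\ge K^4$, condition \eqref{eq:size} holds with $\eta=1$ once $K$ is larger than an absolute constant, and Lemma~\ref{lem:compose} applies. For the remaining values of $K$, the cyclic code alone, with balanced labels, has overhead at most $2(S+1)$, which is bounded.

\emph{Statement 2.} Fix $\eta\in(0,1)$. For $t<R$, use Lemma~\ref{lem:stage}(b) with
\[
d_t=\Big\lceil\frac{p}{(1-\eta)^2\beta_t}\Big\rceil .
\]
This is allowed because $p/\beta_t\ge\Lambda_R/2\to\infty$. Since also $S\to\infty$, \eqref{eq:shares} gives $\Gamma_0\le(1+o(1))(1-\eta)^{-3}\Lambda_R$. Condition \eqref{eq:size} holds for large $K$, because $n\epsilon_{R-1}\ge2^{3-R}K^3$. For $t<R$ we have $\beta_t\ge K^{-1/2}$, so each sample has at most $\sum_td_t=S+1+O(1+S/\sqrt K)$ copies. Letting $\eta$ tend to zero slowly proves the statement.

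\emph{Statement 3.} Here $R\ge2$, $\Lambda_R\to0$ and $p\to0$. Use one identity stage, followed by the stages of statement 1 for $R-1$ rounds. By \eqref{eq:crude} and the identity $p\Lambda_{R-1}=\Lambda_R^2/4$,
\[
\Gamma_0\le1+270p+150\Lambda_R^2=1+o(1).
\]
The product of the first $R-1$ losses is $2^{4-R}pa^2/K$. Since $p\ge1/K$, $n\ge K^4$ and $a\to\infty$, condition \eqref{eq:size} holds with some $\eta=o(1)$. \hfill\IEEEQED

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
The main tool bounds the chance that a sparse vector of a given subspace covers a random tuple of coordinates.

\begin{lemma}\label{lem:cover}
Let $X$ be a finite nonempty set, and let $\cC\subseteq\mathbb R^X$ be a subspace of dimension at most $D$, where $D\ge1$. Let $\beta>0$, and draw $h\ge1$ points independently and uniformly from $X$. Let $\pi(\cC)$ be the probability that some $c\in\cC$ with $\wt(c)\le\beta$ is nonzero at all $h$ points. Then
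\begin{equation}\label{eq:cover}
\pi(\cC)\le\Big[\beta\big(1+\sqrt{D/h}\big)^2\Big]^h .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Write $y(\cC)=\pi(\cC)^{1/h}$ and fix $\lambda>1$. We show by induction on $k=\dim\cC$ that
\begin{equation}\label{eq:induct}
y(\cC)\le\lambda\beta+\frac{\lambda}{\lambda-1}\cdot\frac{k\beta}{h}.
\end{equation}
For $k=0$, the left side is zero. Let $k\ge1$. We may assume $y=y(\cC)>\lambda\beta$.

Let $Y$ be the union of the supports of the vectors in $\cC$. All points of a covered tuple lie in $Y$, so $|Y|\ge y|X|$. Choose $l$ uniformly from $Y$, and put $\cC_l=\{c\in\cC:c_l=0\}$. This subspace has dimension $k-1$.

For each covered tuple, fix a vector $c$ with $\wt(c)\le\beta$ that covers it. This vector belongs to $\cC_l$ with probability at least $1-\beta|X|/|Y|\ge1-\beta/y$. Averaging over tuples, we find an $l$ with $\pi(\cC_l)\ge(1-\beta/y)\,\pi(\cC)$. For $0\le x<1$,
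\[
(1-x)^{1/h}\ge1+\frac{\ln(1-x)}h\ge1-\frac{x}{h(1-x)} .
\]
Taking $x=\beta/y<1/\lambda$ gives
\[
y(\cC_l)\ge y-\frac{\beta}{h(1-\beta/y)}\ge y-\frac{\lambda}{\lambda-1}\cdot\frac\beta h .
\]
The induction hypothesis for $\cC_l$ now yields \eqref{eq:induct}. The choice $\lambda=1+\sqrt{D/h}$ gives \eqref{eq:cover}.
\end{IEEEproof}

We construct the straggler sets round by round. Once the assignment of round $t$ is known, let $\cC_t$ be the span of $\one$, $\cM_{t-1}$ and all $\nu K$ coefficient vectors assigned in that round. It does not depend on $F_t$, and its dimension is at most
\[
D=\nu K+W+1 .
\]
To \emph{hide} a collection of samples means to let $F_t$ be the set of all their holders. This is allowed if there are at most $S$ of them. Every received coefficient vector then vanishes on the hidden samples. Hence, for each $m'\in\cM_t$, there is an $m\in\cM_{t-1}$ with
\begin{equation}\label{eq:hide}
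m'_l=m_l\quad\text{for all hidden }l .
\end{equation}
Also, $\one-m'\in\cC_t$ for every $m'\in\cM_t$.

\subsection{Proof of Statement 1}
The agent may rescale its accumulator, so the set of unfinished samples is not uniquely defined. The next lemma handles this without losing a constant factor.

\begin{lemma}\label{lem:two}
Let $0<\epsilon\le1$. Suppose that either $\cM=\{0\}$, or $\dim\cM=1$, $\dist(\cM)\ge\epsilon$ and $\epsilon\le1/3$. Then there is a family of at most two disjoint subsets of $[n]$, each of size at least $\epsilon n$, such that for every $m\in\cM$ the vector $\one-m$ is nowhere zero on one of them.
\end{lemma}
\begin{IEEEproof}
If $\cM=\{0\}$, take the single set $[n]$. Otherwise, let $m^0$ span $\cM$. The nonempty sets $\{l:m_l=1\}$, $m\in\cM$, are the level sets of $m^0$ with nonzero value. Each has size at most $(1-\epsilon)n$. At least one exists, so $(1-\epsilon)n\ge1$. Complete these sets to a partition of $[n]$ by adding singletons.

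If some class has size at least $\epsilon n$, take that class and its complement. Otherwise, merge classes until their union first reaches size $\epsilon n$. Its size is then below $2\epsilon n\le(1-\epsilon)n$, and we take it and its complement. In both cases, each class lies inside one of the two sets and misses the other.
\end{IEEEproof}

Fix $\eta\in(0,\frac14)$. We may assume $\Gamma\le\Lambda_R$. Along the history to be constructed, put $L_t=r_t+\eta\Lambda_R$. Starting from $\epsilon_0=1$, define for $t<R$
\begin{equation}\label{eq:recursion}
\beta_t=(1-2\eta)\frac{p\,\epsilon_{t-1}}{L_t},\qquad \epsilon_t=\beta_t\epsilon_{t-1}.
\end{equation}
With $a=(K/4)^\alpha$, we have $4\eta a\le L_t/p\le8a$. By induction, $\beta_t=\Theta(a^{-2^{t-1}})$, with constants that depend only on $R$ and $\eta$. Therefore, for $1\le t<R$,
\begin{equation}\label{eq:range}
\beta_t\to0,\qquad K\beta_t=\Omega(\sqrt K),
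\end{equation}
uniformly in $S$, $n$, the scheme and the history. In particular, $\epsilon_t\le1/3$ for these $t$ when $K$ is large.

\emph{Rounds $t<R$.} Suppose that $\dist(\cM_{t-1})\ge\epsilon_{t-1}$, as holds for $t=1$. We choose $F_t$ so that $\dist(\cM_t)\ge\epsilon_t$. Apply Lemma~\ref{lem:two} to $\cM_{t-1}$ and $\epsilon_{t-1}$. From each of the resulting sets, draw
\[
h=\Big\lfloor(1-\eta)\frac{S\epsilon_{t-1}}{L_t}\Big\rfloor
=\Big\lfloor\frac{1-\eta}{1-2\eta}\,K\beta_t\Big\rfloor
\]
samples independently and uniformly. The sets are disjoint and have size at least $\epsilon_{t-1}n$. Hence the expected number of holders of all drawn samples is at most $hr_t/\epsilon_{t-1}\le(1-\eta)S$. By Markov's inequality, they can all be hidden with probability at least $\eta$.

Call the draw \emph{bad} if some $c\in\cC_t$ with $\wt(c)\le\epsilon_t$ is nonzero at all $h$ samples drawn from one of the sets. The restriction of such a $c$ to that set has weight at most $\epsilon_t/\epsilon_{t-1}=\beta_t$. By Lemma~\ref{lem:cover}, applied to the restriction of $\cC_t$ to each set,
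\[
\Pr[\text{bad}]\le2\Big[\beta_t\big(1+\sqrt{(K+2)/h}\big)^2\Big]^h .
\]
By \eqref{eq:range}, $h\to\infty$ and $h/K\to0$. The bracket therefore tends to $(1-2\eta)/(1-\eta)<1$, and $\Pr[\text{bad}]<\eta$ for large $K$.

Thus some draw can be hidden and is not bad. Hide it. By \eqref{eq:hide} and Lemma~\ref{lem:two}, for every $m'\in\cM_t$ the vector $\one-m'\in\cC_t$ is nonzero at all samples drawn from one of the sets. Its weight is therefore greater than $\epsilon_t$.

\emph{Round $R$.} Apply Lemma~\ref{lem:two} to $\cM_{R-1}$ and $\epsilon_{R-1}$. From each set, take a sample with the fewest holders. Together, these samples have at most $r_R/\epsilon_{R-1}$ holders. If they could be hidden, \eqref{eq:hide} would give $\one\notin\cM_R$. Exactness therefore requires
\begin{equation}\label{eq:last}
L_R\ge r_R>S\epsilon_{R-1}.
\end{equation}

\emph{Total load.} Put $x_t=L_t/((1-2\eta)p)$. Then \eqref{eq:recursion} reads $\epsilon_t=\epsilon_{t-1}^2/x_t$, and \eqref{eq:last} gives $x_R\ge K\epsilon_{R-1}$. Hence
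\[
x_R\prod_{t<R}x_t^{2^{R-1-t}}\ge K .
\]
Let $w_t=2^{-t}$ for $t<R$ and $w_R=2^{1-R}$. These weights sum to one, and the last inequality says that $\prod_tx_t^{w_t}\ge K^\alpha$. Moreover,
\[
\sum_tw_t\log_2\frac1{w_t}=\sum_{t<R}t2^{-t}+(R-1)2^{1-R}=2(1-\alpha).
\]
The weighted inequality of arithmetic and geometric means gives
\[
\sum_tx_t\ge\prod_t(x_t/w_t)^{w_t}\ge4^{1-\alpha}K^\alpha=\Lambda_R/p .
\]
By \eqref{eq:basic}, $\Gamma+R\eta\Lambda_R\ge\sum_tL_t\ge(1-2\eta)\Lambda_R$. Since $\eta$ is arbitrary, statement 1 follows.

\subsection{Proof of Statement 2}
Put
\[
h=\Big\lfloor\frac S{2\Gamma}\Big\rfloor,\qquad \theta=\frac{h}{3000D}<1 .
\]

\begin{lemma}\label{lem:step}
If $\dist(\cM_{t-1})\ge\epsilon$ and $\epsilon h\ge32W$, then some set $F_t$ of at most $S$ ECNs forces $\dist(\cM_t)\ge\theta\epsilon^2$.
\end{lemma}
\begin{IEEEproof}
Draw $l_1,\dots,l_h$ independently and uniformly from $[n]$. Put $b=\lceil\epsilon h/8\rceil$, so that $1\le b\le h\le D$. Consider three events.
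\begin{itemize}
\item $E_1$: the drawn samples have more than $S$ holders.
\item $E_2$: some $m\in\cM_{t-1}$ has $m_{l_i}\ne1$ for fewer than $b$ indices $i$.
\item $E_3$: some $c\in\cC_t$ with $\wt(c)\le\theta\epsilon^2$ has $c_{l_i}\ne0$ for at least $b$ indices $i$.
\end{itemize}
Markov's inequality gives $\Pr[E_1]\le h\Gamma/(S+1)<1/2$.

To bound $\Pr[E_2]$, mark each index independently with probability $1/2$. Let $\mathcal A_i$ be the set of $m\in\cM_{t-1}$ with $m_{l_{i'}}=1$ for all marked $i'\le i$. It is empty or an affine subspace. Put $\Psi_i=2^{\dim\mathcal A_i}$, with $\Psi_i=0$ if $\mathcal A_i$ is empty. The sequence $\Psi_i$ is nonincreasing, and $\Psi_0\le2^W$.

Condition on the first $i-1$ draws and marks. If $\mathcal A_{i-1}$ is nonempty, fix a point $m$ in it. With probability at least $\epsilon/2$, index $i$ is marked and $m_{l_i}\ne1$. In that case $\mathcal A_i\ne\mathcal A_{i-1}$, so $\Psi_i\le\Psi_{i-1}/2$. It follows that
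\[
\Pr[\mathcal A_h\ne\emptyset]\le\mathbb E\Psi_h\le2^W(1-\epsilon/4)^h .
\]
Now fix a draw in $E_2$ and a vector $m$ that witnesses it. The indices with $m_{l_i}\ne1$ are all unmarked with probability at least $2^{-(b-1)}$, and then $m\in\mathcal A_h$. Since $\epsilon h\ge32W\ge32$,
\[
\Pr[E_2]\le2^{W+\epsilon h/8}e^{-\epsilon h/4}
\le\big(2^{5/32}e^{-1/4}\big)^{\epsilon h}<\tfrac14 .
\]

For $E_3$, apply Lemma~\ref{lem:cover} to each set of $b$ indices. Since $(1+\sqrt{D/b})^2\le4D/b$ and $\binom hb\le(eh/b)^b$,
\[
\Pr[E_3]\le\Big(\frac{eh}{b}\cdot\theta\epsilon^2\cdot\frac{4D}{b}\Big)^b
\le\Big(\frac{256e}{3000}\Big)^b<\tfrac14 .
\]

Some draw avoids all three events. Hide it. By \eqref{eq:hide}, every $\one-m'$ with $m'\in\cM_t$ is nonzero at $l_i$ for at least $b$ indices $i$. Its weight is therefore greater than $\theta\epsilon^2$.
\end{IEEEproof}

Suppose that $\theta^{2^{R-1}}\ge W/D$, and set $\epsilon_t=\theta^{2^t-1}$. For every $t\in[R]$,
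\[
\epsilon_{t-1}h=3000D\,\theta^{2^{t-1}}\ge32W .
\]
Starting from $\dist(\cM_0)=1$, Lemma~\ref{lem:step} applies in all $R$ rounds. It gives $\dist(\cM_R)\ge\epsilon_R>0$, contrary to exactness. Hence $\theta<(W/D)^\alpha$. Since $D(W/D)^\alpha\ge1$,
\[
\frac S{2\Gamma}<h+1\le3001\,D\Big(\frac WD\Big)^{\alpha}.
\]
Statement 2 follows from $\nu K\le D\le3\nu K$.

\subsection{Proof of Statement 3}
Call a sample \emph{unseen} if it has never been assigned to an ECN that replied in the same round. All vectors of $\cM_t$ vanish on the samples that are unseen after round $t$. An exact scheme therefore leaves no sample unseen. Put $\theta=S/(8\Gamma Q)<1$.

Suppose that at least $\epsilon n$ samples are unseen before a round, and that $S\epsilon/(2\Gamma)\ge1$. By Markov's inequality, at least $\epsilon n/2$ of them have at most $2\Gamma/\epsilon$ holders in this round. Group these samples by holder set into at most $Q$ classes. Hide the $h=\lfloor S\epsilon/(2\Gamma)\rfloor$ largest classes, or all classes if there are fewer. This takes at most $S$ stragglers. Since $S\epsilon/(4\Gamma)\le h\le Q$, the fraction that stays unseen is at least
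\[
\frac\epsilon2\cdot\frac hQ\ge\theta\epsilon^2 .
\]

If $\theta^{2^{R-1}}\ge1/Q$, this step applies in every round $t\in[R]$ with $\epsilon=\theta^{2^{t-1}-1}$, because $S\epsilon/(2\Gamma)=4Q\theta^{2^{t-1}}\ge4$. Some sample then remains unseen, a contradiction. Hence $\theta<Q^{-\alpha}$, which gives statement 3. \hfill\IEEEQED

\end{document}
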